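# The Exact Complexity of Fitting Tree Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a closest tree metric for given dissimilarities on $n$ elements. Trying all tree topologies solves it in $2^{O(n\log n)}$ time, up to polynomial factors. Assuming the Exponential Time Hypothesis, we determine for every $\ell_p$ norm whether this can be improved. For least squares ($p=2$) it can: an optimal tree with nonnegative edge lengths can be found in $3^{n+o(n)}M^{O(1)}$ time, where $M$ is the largest input distance, and in $3^n(n+\log M)^{O(1)}$ time for metric inputs. For every other rational $p\ge 1$ and for $p=\infty$, there is no $2^{o(n\log n)}M^{O(1)}$-time algorithm. Thus, least squares is the only $\ell_p$ norm for which tree fitting is single-exponential. In all others, exhaustive search is optimal up to the constant in the exponent.

## 1. Introduction

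Fitting a tree to pairwise dissimilarities is a basic task in clustering and phylogenetics [8, 12]. Guo, Hartung, Komusiewicz, Niedermeier, and Uhlmann [14] showed that provably optimal hierarchical clusterings, that is, closest ultrametrics, can be computed quickly when the total error $k$ is small. In their experiments, running times explode once $k$ exceeds the number $n$ of elements. Beyond that point, it is natural to measure exact algorithms in terms of $n$.

For ultrametrics, dynamic programming over subsets gives a single-exponential bound. Phylogenetic trees, however, need not have all their leaves at the same depth. We ask whether an optimal tree of this general kind can be found substantially faster than by inspecting all $(2n-5)!!$ binary topologies. The answer depends on the norm.

**Tree Fitting.** Let $X$ be a set of $n\ge3$ elements. A *distance function* $D$ assigns an integer from $\{1,\dots,M\}$ to each unordered pair of distinct elements. It is a *metric* if it satisfies the triangle inequality.

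**Definition 1.** *A function $d$ on the pairs of $X$ is a* tree metric *if the elements can be placed at vertices of a tree with nonnegative real edge lengths so that $d(x,y)$ is the length of the path between $x$ and $y$.*

For a fixed $p$ that is either $\infty$ or a rational number at least 1, the problem $\ell_p$-Tree Fitting is the following.

> **Input:** A set $X$, a distance function $D$ on $X$, and a rational $k\ge0$.
> **Question:** Is there a tree metric $d$ with $\|D-d\|_p\le k$?

**Related Work.** The least-squares version goes back to Cavalli-Sforza and Edwards [8], and a weighted variant to Fitch and Margoliash [12]. NP-hardness was shown by Day [10] for $p\in\{1,2\}$ and by Agarwala et al. [1] for $p=\infty$. Farach, Kannan, and Warnow [11] showed it for the sandwich problem, in which every distance must lie in a given interval. Approximation algorithms [1, 2, 9] work by reduction to ultrametrics.

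Fitting ultrametrics under $\ell_1$ is known as $M$-Hierarchical Tree Clustering. It has a search tree of size $O(3^k)$ and small problem kernels [14, 7]. With the number of changed entries as the parameter, fixed-parameter algorithms are known for ultrametrics [13] and tree metrics [3]. A folklore recurrence solves $M$-Hierarchical Tree Clustering in $3^nMn^{O(1)}$ time: the least error $c(A,t)$ of an ultrametric on $A$ with values at most $t$ is the minimum of $c(A,t-1)$ and of
$$c(B,t)+c(A\setminus B,t)+\sum_{x\in B,\,y\in A\setminus B}|D(x,y)-t|\qquad(\emptyset\ne B\subsetneq A).$$

Two lines of work are closest to ours. First, unconstrained least-squares edge lengths on a fixed tree obey local formulas [17, 5]. Together with Bryant's dynamic programming over splits [4], this gives single-exponential optimization over binary trees with such lengths. These lengths may be negative. Our algorithms handle the nonnegativity constraints, under which optimal trees can have unbounded degree. Second, Socała [18] proved a $2^{\Omega(n\log n)}$ lower bound for Channel Assignment. From that work we take the idea of packing logarithmically many bits into one choice and checking the choices by adding large numbers. We know of no earlier superexponential lower bound for fitting tree metrics.

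**Our Results.** In Section 2 we solve $\ell_2$-Tree Fitting in $3^{n+o(n)}M^{O(1)}$ time, and in $3^n(n+\log M)^{O(1)}$ time on metrics. Under the Exponential Time Hypothesis (ETH), an exponent linear in $n$ is necessary.

Section 3 contains the main result. Under ETH, for every $p\neq2$, $\ell_p$-Tree Fitting has no $2^{o(n\log n)}M^{O(1)}$-time algorithm, even on metrics. In particular, under $\ell_1$, exact tree fitting is strictly harder than exact hierarchical clustering, although for approximation the former reduces to the latter. For $1<p<\infty$ with $p\ne2$, we also exclude $2^{o(n\log n/\log\log n)}$ time when all distances are polynomially bounded.

The exceptional role of $p=2$ has a simple cause. Two error terms $|t+R|^p+|t-R|^p$ with large $R$ behave like a constant plus a square with weight proportional to $R^{p-2}$. For $1<p<\infty$, an unweighted instance can therefore simulate arbitrary weights, unless $p=2$.

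**Basic Notation.** We treat functions on pairs as vectors with the standard inner product. For $A\subseteq X$, the vector $\delta_A$ is 1 on the pairs with exactly one element in $A$ and 0 elsewhere. A real function $f$, possibly with negative values, is a *tree function* if all distinct $w,x,y,z$ satisfy the four-point condition
$$f(w,x)+f(y,z)\le\max\{f(w,y)+f(x,z),\ f(w,z)+f(x,y)\}.$$
A real function $u$ is a *signed ultrametric* if $u(x,y)\le\max\{u(x,z),u(y,z)\}$ for all distinct $x,y,z$. We use four standard facts.

- **(F1)** A nonnegative function is a tree metric if and only if it is a tree function and satisfies the triangle inequality [6].
- **(F2)** Adding $\theta_x+\theta_y$ to each $f(x,y)$ preserves tree functions. Given a root element $\rho$, put $h(x):=f(\rho,x)$ and $u(x,y):=f(x,y)-h(x)-h(y)$ for $x,y\neq\rho$. Then $f$ is a tree function if and only if $u$ is a signed ultrametric (the Farris transform). The letters $h$ and $u$ keep this meaning throughout.
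- **(F3)** In a signed ultrametric, if $\{a,a'\}$ and $\{b,b'\}$ are disjoint and $u(a,a'),u(b,b')<u(a,b)$, then $u(a',b')=u(a,b)$. We allow $a=a'$ or $b=b'$, dropping the corresponding condition.
- **(F4)** Every function $\max\{\pi(x),\pi(y)\}$ is a signed ultrametric. Signed ultrametrics on disjoint sets combine into one if all pairs between the sets receive a common value that is at least as large as all other values.

**The Exponential Time Hypothesis.** ETH states that 3-SAT on $N$ variables needs $2^{\Omega(N)}$ time. By the sparsification lemma [15] and the usual copying of variables, it excludes $2^{o(N)}$ time even when each variable occurs in at most three clauses, each having at most three literals.

## 2. A Single-Exponential Algorithm for Least Squares

The tree metrics form a finite union of closed cones, so a closest one exists. Fix an $\ell_2$-closest tree metric $d$. Represent it by a tree $T$ with positive edge lengths in which every vertex of degree at most two carries an element. Define
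$$R:=D-d,\qquad R(A,B):=\sum_{x\in A,\,y\in B}R(x,y),\qquad C(A):=\langle D,\delta_A\rangle .$$

Consider a vertex $v$ of $T$, and let $Z$ be the set of elements at $v$. The *branches* $A_1,\dots,A_m$ at $v$ are the element sets of the components of $T-v$. The *parts* at $v$ are the branches and the one-element subsets of $Z$. Let $n_i:=|A_i|$, and let $s_i$ be the sum of the distances from $v$ to the elements of $A_i$.

**Lemma 1.** *Every branch satisfies $\langle R,\delta_{A_i}\rangle=0$. If $D$ is a metric, then $\langle R,\delta_U\rangle=0$ for every union $U$ of parts at $v$.*

*Proof.* Each edge can be slightly lengthened or shortened, so optimality gives the first claim. Splitting $v$ shows that $d+\varepsilon\delta_U$ is a tree metric for $\varepsilon>0$. Hence $\langle R,\delta_U\rangle\le0$ for every union $U$ of parts.

For $U=A_i\cup A_j$ we have $\langle R,\delta_U\rangle=-2R(A_i,A_j)$. Thus $R(A_i,A_j)\ge0$, and
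$$R(A_i,Z)=-\sum_{j\ne i}R(A_i,A_j)\le0 .$$
It suffices to show that $R$ sums to zero between any two parts. If $Z=\emptyset$, this follows at once.

Otherwise, let $a\in A_i$, $b\in A_j$, and $z\in Z$. Since $d(a,b)=d(a,z)+d(z,b)$ and $D$ is a metric, $R(a,b)\le R(a,z)+R(b,z)$. Averaging over $a,b,z$ gives $R(A_i,A_j)\le0$. So all $R(A_i,A_j)$ and all $R(A_i,Z)$ vanish. Finally,
$$0\ge\sum_{z\in Z}\langle R,\delta_{\{z\}}\rangle=2\sum_{\{z,z'\}\subseteq Z}D(z,z'),$$
which forces $|Z|=1$. □

For general inputs we use instead that the numbers $s_i$ have small denominators.

**Lemma 2.** *We have $\sum_i s_i\le n^3M$, and $s_1,\dots,s_m$ are rationals with a common denominator of at most $(2n^3)^{\sqrt{2n}}$.*

*Proof.* Put $P:=\sum_i s_i$. By Lemma 1,
$$C(A_i)=\langle d,\delta_{A_i}\rangle=(n-n_i)s_i+n_i(P-s_i)=\sum_j\langle\delta_{A_i},\delta_{A_j}\rangle\frac{s_j}{n_j}.\tag{1}$$
In particular, $s_i\le C(A_i)\le n^2M$.

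The vectors $\delta_{A_i}$ are linearly independent. Indeed, suppose $\sum_i c_i\delta_{A_i}=0$. If $Z\ne\emptyset$, a pair between $A_i$ and $Z$ gives $c_i=0$. Otherwise $m\ge3$ and $c_i+c_j=0$ for all $i\neq j$, so again all $c_i$ vanish.

The branches have at most $\sqrt{2n}$ different sizes. For each occurring size $t$, let $y_t$ be the sum of the $\delta_{A_i}$ with $n_i=t$, and let $\mu_t$ be the average of the corresponding values $s_i/n_i$. The product $\langle y_t,\delta_{A_j}\rangle$ depends on $j$ only through $n_j$. Summing (1) over each size class therefore gives
$$\langle D,y_t\rangle=\sum_{t'}\langle y_t,y_{t'}\rangle\,\mu_{t'} .$$
This is a nonsingular integer Gram system. Its determinant $\Delta$ is at most $\prod_t\|y_t\|_2^2\le(2n^2)^{\sqrt{2n}}$. All $\mu_t$, and hence $P$, are integer multiples of $1/\Delta$.

If $n_i\ne n/2$, then (1) gives $s_i=(C(A_i)-n_iP)/(n-2n_i)$. At most one branch has size $n/2$, and for it $s_i=n_i\mu_{n_i}$. So $\Delta\prod_{t\ne n/2}|n-2t|$ is a common denominator, where $t$ ranges over the occurring sizes. □

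**The Dynamic Program.** A *state* $(A,s,\bar s)$ stands for a rooted subtree with element set $A$. The numbers $s$ and $\bar s$ are the total distances from its root to $A$ and to $X\setminus A$. States are derived by three rules.

- *Leaf.* Derive $(\{x\},0,\bar s)$ at cost 0.
- *Edge.* From $(A,s,\bar s)$ with $A\ne X$ and any $\ell\ge0$, derive $(A,\ s+|A|\ell,\ \bar s-(n-|A|)\ell)$. The cost grows by $\ell\big((n-|A|)s+|A|\bar s-2C(A)\big)$.
- *Merge.* From $(A,s_A,s_B+\bar s)$ and $(B,s_B,s_A+\bar s)$ with $A\cap B=\emptyset$, derive $(A\cup B,s_A+s_B,\bar s)$. The costs add up.

**Lemma 3.** *A derivation of a state $(X,s,0)$ with cost $c$ yields a tree metric $d'$ with $\|D-d'\|_2^2=\|D\|_2^2+c$.*

*Proof.* Let *Leaf* create a vertex carrying $x$, let *Edge* attach a new root by an edge of length $\ell$, and let *Merge* identify two roots. In the resulting tree, each $s$ has its intended meaning by induction from the leaves. Each $\bar s$ has its intended meaning by induction from the final state. Hence $(n-|A|)s+|A|\bar s=\langle d',\delta_A\rangle$ in every application of *Edge*. We have $d'=\sum_e\ell_e\delta_{A_e}$, where $A_e$ is the set below edge $e$. The total cost is therefore $\langle d',d'-2D\rangle$. □

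**Theorem 1.** *An $\ell_2$-closest tree metric can be computed in $3^{n+o(n)}M^{O(1)}$ time. If $D$ is a metric, it can be computed in $3^n(n+\log M)^{O(1)}$ time.*

*Proof.* Let $\mathcal Q$ be the set of rationals in $[0,n^3M]$ with denominator at most $(2n^3)^{\sqrt{2n}}$. Then $|\mathcal Q|\le2^{o(n)}M$. Root $T$ anywhere, and at each vertex merge its subtrees and elements one at a time. Every $s$ and $\bar s$ in this derivation is a sum of some of the numbers $s_i$ at one vertex, so it lies in $\mathcal Q$ by Lemma 2.

By Lemma 3, it suffices to find a cheapest derivation of a state $(X,s,0)$ using only states over $\mathcal Q$. We process the sets by increasing size. For each set we first apply *Leaf* or *Merge*, and then *Edge* once. This takes $O(3^n|\mathcal Q|^3)$ rule applications on numbers of polynomial length.

Now let $D$ be a metric. Call a state *tight* if $(n-|A|)s+|A|\bar s=C(A)$. Using edges of length zero, refine $T$ into a binary tree whose leaves are the elements, and root it at a leaf $x_0$. By Lemma 1, all states in its derivation are tight.

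There is exactly one tight leaf state per element. If $A\cup B\ne X$, tightness of the three states in a merge of $A$ and $B$ is the system (1) for the three sets $A$, $B$, and $X\setminus(A\cup B)$. This system has a unique solution. The final merge, of $(\{x_0\},0,C(\{x_0\}))$ with $(X\setminus\{x_0\},C(\{x_0\}),0)$, is also determined. So only $O(3^n)$ explicitly computable states and merges are needed.

Between tight states for the same set $A$, *Edge* leads from $s$ to any $s'\ge s$ at cost $-(s'-s)C(A)/|A|$. After sorting the states for $A$ by $s$, one prefix-minimum computation handles all these transitions. □

**Proposition 1.** *Unless ETH fails, $\ell_2$-Tree Fitting cannot be solved in $2^{o(n)}$ time, even for $M=n^{O(1)}$.*

*Proof.* For a graph $G=(V,E)$ with $\nu$ vertices, let $\omega$ be the largest number of edges in a subgraph that is a disjoint union of cliques. Computing $\omega$ is the Cluster Deletion problem. Under ETH it has no $2^{o(\nu)}$-time algorithm on graphs of maximum degree at most six [16]. Taking 40 disjoint copies, we may assume that 40 divides $\omega$. We also assume that $\nu$ is large.

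Let $X:=V\cup\{\rho\}$. Let $J$ be $-1$ on edges and $\nu^2$ on non-edges, and choose $J(\rho,v)$ so that $\langle J,\delta_{\{v\}}\rangle=0$ for each $v\in V$. Set $D:=J+c\sum_{v\in V}\delta_{\{v\}}$ with $c:=\nu^3$. By (F2), every tree metric has the form $d=\sum_{v\in V} h(v)\delta_{\{v\}}-\sigma$, where $\sigma=-u\ge0$ inside $V$ and $\sigma(\rho,\cdot)=0$. Taking $h=c$ and letting $\sigma$ indicate an optimal union of cliques gives a tree metric with squared error $\|J\|_2^2-\omega$.

Conversely, consider any $d$. Let $\Pi$ be the projection onto the orthogonal complement of the vectors $\delta_{\{v\}}$, $v\in V$. Then
$$\|D-d\|_2^2\ge\|J+\Pi\sigma\|_2^2=\|J\|_2^2+\|\Pi\sigma\|_2^2+2\langle\sigma,J\rangle .$$
Let $\theta$ be the maximum of $\sigma$ on non-edges. Obtain $\sigma'$ from $\sigma$ by setting all entries that are at most $\theta$ to zero. The support of $\sigma'$ is a disjoint union of cliques of $G$, and $\|\sigma-\sigma'\|_2\le\nu\theta$.

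The Gram matrix of the $\delta_{\{v\}}$ has least eigenvalue $\nu-1$, and the degree bound gives $\sum_v\langle\sigma',\delta_{\{v\}}\rangle^2\le12\|\sigma'\|_2^2$. With $\kappa:=\sqrt{1-12/(\nu-1)}$, it follows that $\|\Pi\sigma\|_2\ge\kappa\|\sigma'\|_2-\nu\theta$. Since $\omega\le|E|\le3\nu$,
$$-\langle\sigma,J\rangle\le\sqrt\omega\,\|\sigma'\|_2+(3\nu-\nu^2)\theta\le\frac{\sqrt\omega}{\kappa}\|\Pi\sigma\|_2 .$$
Hence the squared error is at least $\|J\|_2^2-\omega/\kappa^2>\|J\|_2^2-\omega-37$. The optimum therefore determines $\omega$. □

## 3. Lower Bounds for All Other Norms

We first compress 3-SAT into an arithmetic problem with few variables. We then show that doubling every element lets us prescribe two target values per pair. For $p\in\{1,\infty\}$, two targets express an interval. For the remaining $p\ne2$, they express a weighted square. In both cases, the values of the variables become distances to a root.

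**Compressing 3-SAT.** An instance of List Equations consists of variables $z_v$, a nonempty list $L_v\subseteq\mathbb Z$ for each variable, and linear equations with integer coefficients. It asks for a solution with $z_v\in L_v$ for all $v$. The instance has *size* $r$ if the number of variables, the number of equations, and all list lengths are at most $r$. It has *height* $W$ if all its numbers have absolute value at most $W$. It is *sparse* if at most $r$ coefficients are nonzero and all of these are $\pm1$. We assume $r,W\ge2$ and write $\mathrm{poly}$ for bounds of the form $(rW)^{O(1)}$.

**Lemma 4.** *A 3-SAT formula with $N$ variables, each occurring at most three times, can be transformed in polynomial time into equivalent instances of List Equations of the following two kinds:*

*(a) sparse, of size $O(N/\log N)$ and height $2^{O(N^{3/4})}$;*

*(b) of size $O(N\log\log N/\log N)$ and height $O(N)$.*

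*Proof.* We call 0/1 variables *bits*. Replace each clause by the equation stating that its literal values sum to $1+x+x'$, with two new bits $x,x'$. Each equation has at most five bits, and each bit occurs in one to three equations. Under any assignment, the two sides of an equation differ by at most 3. Enlarging $N$ by a constant factor, we have at most $N$ bits and $N$ equations. We assume that $N$ is large.

(a) Divide the equations evenly into $\lceil N^{1/4}\rceil$ groups. Within each group, multiply the $i$th equation by $4^i$ and add. The combined equation holds if and only if all equations of the group hold.

The *type* of a bit is the set of groups in which it occurs, so there are $O(N^{3/4})$ types. Cut the bits of each type into as few batches of at most $\frac12\log_2N$ bits as possible. This gives $O(N/\log N)$ batches.

Number the at most $\sqrt N$ assignments of a batch by $j=1,2,\dots$. The batch occurs in at most three combined equations. Let $c_i(j)$ be the contribution of assignment $j$ to the $i$th of them, and let $K:=1+2\max_{i,j}|c_i(j)|$. Introduce variables
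$$t\in\{Kj\}_j,\qquad y_i\in\{c_i(j)\}_j,\qquad t_i\in\{Kj+c_i(j)\}_j$$
and equations $t_i=t+y_i$. If $t=Kj$, these equations force $y_i=c_i(j)$ for every $i$. Finally, write each combined equation as a sum of variables $y_i$. The stated bounds follow.

(b) Let $q_1,\dots,q_t$ be the first $t$ primes that are at least 5, with $t$ maximal subject to $Q:=q_1\cdots q_t\le\sqrt N$. Then $t=\Theta(\log N/\log\log N)$. Arrange the equations in a table with $t$ columns and $\lceil N/t\rceil$ rows. An equation in column $i$ holds if and only if it holds modulo $q_i$.

Two bits *conflict* if they occur in a common column. Each bit has fewer than $15\lceil N/t\rceil$ conflicts, so greedy coloring partitions the bits into $O(N/t)$ conflict-free batches. Give each batch a variable $z_v$. Its list consists of those $z\in\{0,\dots,Q-1\}$ for which some assignment of the batch satisfies $z\equiv x\pmod{q_i}$ whenever a bit $x$ of the batch occurs in column $i$. Every such $z$ determines its assignment. By the Chinese remainder theorem, every assignment arises.

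In column $i$, replace each bit by the variable of its batch and read the equations modulo $q_i$. The congruences in one row combine into a single congruence $\sum_v a_vz_v\equiv b\pmod Q$, where $0\le a_v,b<Q$ and at most $5t$ coefficients are nonzero. Write it as $\sum_v a_vz_v-Qy=b$ with a new variable $y\in\{0,\dots,5tQ\}$. □

**Two Targets per Pair.** Let $\alpha,\beta$ be real functions on the pairs of a set $Y$, with absolute values at most some $U\ge1$. Let $\operatorname{cost}_p(f)$ be the $\ell_p$ norm of the concatenated vector $(f-\alpha,f-\alpha,f-\beta,f-\beta)$. Put $E:=2|Y|^2U$ and $L:=10E$. Replace each $x\in Y$ by twins $x_0,x_1$, and define for $x\ne y$ and $i\in\{0,1\}$
$$D(x_0,x_1):=2L,\qquad D(x_i,y_i):=3L+\alpha(x,y),\qquad D(x_i,y_{1-i}):=3L+\beta(x,y).$$
All values lie in $[2L,3.1L]$, so $D$ satisfies the triangle inequality.

**Lemma 5.** *For $1\le p\le\infty$, the minimum of $\|D-d\|_p$ over tree metrics $d$ equals the minimum of $\operatorname{cost}_p(f)$ over tree functions $f$ on $Y$.*

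*Proof.* We have $\operatorname{cost}_p(0)\le E$. Hence an optimal $f$ exists and satisfies $|f|\le2E$. By (F1), $f+L$ is a tree metric. Attach $x_0$ and $x_1$ to the position of $x$ by edges of length $L$. The resulting tree metric has error exactly $\operatorname{cost}_p(f)$.

Conversely, let $d$ be optimal. By the first part, $|D-d|\le E$ on every pair. For distinct $a,b\notin\{x_0,x_1\}$, we have $d(x_0,x_1)+d(a,b)\le5L+3E$. The other two sums in the four-point condition are at least $6L-4E$, which is larger, so they are equal. Thus $\theta_x:=d(x_1,a)-d(x_0,a)$ does not depend on $a$, and
$$d(x_i,y_j)=d(x_0,y_0)+i\theta_x+j\theta_y .$$
By (F2), $f(x,y):=d(x_0,y_0)+(\theta_x+\theta_y)/2-3L$ is a tree function. The value $f(x,y)+3L$ is the mean of $d(x_0,y_0)$ and $d(x_1,y_1)$. It is also the mean of $d(x_0,y_1)$ and $d(x_1,y_0)$. Convexity gives $\operatorname{cost}_p(f)\le\|D-d\|_p$. □

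**Intervals.** The next lemma is used for $p=1$ and $p=\infty$.

**Lemma 6.** *From a sparse instance of List Equations one can compute in polynomial time a set $Y$ of $O(r)$ elements and, for each pair, a nonempty interval with integer endpoints of absolute value at most $\mathrm{poly}$. The instance is solvable if and only if some tree function on $Y$ respects all intervals.*

*Proof.* We first rewrite the instance. For each variable $z$ with list $\{g_1,g_2,\dots\}$, add two *spread* variables $z'\in\{8Wj+g_j\}_j$ and $z''\in\{8Wj\}_j$ and the equation $z'=z''+z$. Then relax $z$ to the real interval $[-W,W]$. The equation still forces $z$ into its original list. The values in a spread list lie in $[W,9rW]$ and are at least $6W$ apart.

Put $Z:=10rW$ and add the following variables, each ranging over an interval:

- a variable $o$ fixed to 0;
- an *anchor* $a_\gamma$ fixed to $\gamma$, for each $\gamma\in\{W,2W,\dots,9rW\}$;
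- a *companion* $\hat v\in[0,Z]$ with the equation $\hat v=v$, for each spread variable $v$.

Using further interval variables for constants and partial sums, bring all equations into the form $x_1+x_3=x_2+x_4$, where the $x_i$ need not be distinct. By sparsity, there are $O(r)$ variables and equations, and all ranges lie in $[-Z,Z]$.

The set $Y$ consists of a root $\rho$, the variables, and four new elements $y_1,\dots,y_4$ per equation. We require $|f|\le14Z$ on all pairs, together with the following constraints.

1. For each variable $x$, the value $h(x)=f(\rho,x)$ lies in the convex hull of its range. Any two variables satisfy $f(x,x')\le2Z$.
2. For each equation, $|h(y_i)|\le Z$ and
$$f(y_1,y_2),\,f(y_3,y_4)\le2Z,\qquad f(y_1,y_3)=f(y_2,y_4)=7Z,\qquad f(y_i,x_i)=12Z .$$
3. For each spread variable $v$ and each anchor $a_\gamma$,
$$f(v,\hat v)\le0,\qquad f(\hat v,o)\le-2Z,\qquad f(o,a_\gamma)\le-\gamma,\qquad f(v,a_\gamma)\ge\operatorname{dist}(\gamma,L_v).$$

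"$\Leftarrow$": Let $f$ respect the intervals. We show that $h$ is a solution. Note that $|u-f|\le2Z$ on all pairs avoiding $\rho$.

Consider an equation. We have $u(y_1,y_2),u(y_3,y_4)\le4Z<u(y_1,y_3)$. By (F3), $u(y_1,y_3)=u(y_2,y_4)$, so $h(y_1)+h(y_3)=h(y_2)+h(y_4)$. Moreover, $u\le9Z$ among $y_1,\dots,y_4$ and $u\le4Z$ among the variables, whereas $u(y_i,x_i)\ge10Z$. By (F3) again, the four values $u(y_i,x_i)$ coincide. Hence so do the four sums $h(y_i)+h(x_i)$, and $h$ satisfies the equation.

Now let $v$ be a spread variable and put $z:=h(v)=h(\hat v)$. Constraint 3 gives $u(v,\hat v)\le-2z$, $u(\hat v,o)\le-2Z$, and $u(o,a_\gamma)\le-2\gamma$. Therefore $u(v,a_\gamma)\le-2\min\{z,\gamma\}$, and so
$$\operatorname{dist}(\gamma,L_v)\le f(v,a_\gamma)\le|z-\gamma|\quad\text{for every anchor }a_\gamma .$$
Suppose that $z$ lies strictly between consecutive list values $g<g'$. By symmetry, assume $z\le(g+g')/2$. Since $g'-g\ge4W$, some anchor satisfies $g+(g'-g)/4<\gamma\le(g+g')/2$. Then $|z-\gamma|<\gamma-g=\operatorname{dist}(\gamma,L_v)$, a contradiction. Hence $z\in L_v$.

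"$\Rightarrow$": Let $h$ be a solution, and put $h(y_i):=-h(x_i)$. Let $\pi:=-2h$ on spread variables and anchors, $\pi:=-3Z$ on companions and on $o$, and $\pi:=0$ on all other variables. Between variables, set $u(x,x'):=\max\{\pi(x),\pi(x')\}$.

For each equation, set $u(y_1,y_2):=u(y_3,y_4):=0$, and give the four pairs between $\{y_1,y_2\}$ and $\{y_3,y_4\}$ the value $7Z+h(x_1)+h(x_3)$. All remaining pairs receive $u:=12Z$. By (F4) and (F2), this defines a tree function. Substitution verifies the constraints. In particular, $f(v,a_\gamma)=|h(v)-\gamma|\ge\operatorname{dist}(\gamma,L_v)$. □

**Weighted Squares.** Strictly convex penalties cannot express intervals, so the other norms need a different way to make choices. Each variable will be attracted by several anchors that lie on different branches of a star. It can follow only one of them, and this choice determines its distance to the root.

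**Lemma 7.** *From any instance of List Equations one can compute in polynomial time a set $Y$ of $\Theta(r)$ elements, a rational $\tau$, and a function*
$$\Phi(f)=\sum_{\{x,y\}\subseteq Y}w_{xy}\,\big(f(x,y)-c_{xy}\big)^2$$
*with rational $w_{xy}>0$ and $c_{xy}$, such that $w_{xy},\,1/w_{xy},\,|c_{xy}|,\,|\tau|\le\mathrm{poly}$ and the following holds. If the instance is solvable, some tree function has $\Phi(f)\le\tau+\frac14$. Otherwise, every tree function has $\Phi(f)\ge\tau+\frac34$.*

*Proof.* We first turn the equations into a suitable quadratic polynomial. Then we define an objective $F$ and analyze it on solvable and on unsolvable instances. Finally, we convert $F$ into $\Phi$.

*The polynomial.* After shifting the variables and enlarging $W$ polynomially, all lists lie in $\{1,\dots,W\}$. Form the sum of the squared differences between the two sides of the equations. Besides the family of variables $z_v$, introduce a second family $z'_v\in W+1-L_v$ and a third family $z''_v\in L_v$. Replace each quadratic monomial $b\,z_vz_w$ by $b\,z_vz''_w$ if $b>0$, and by $b\,z_v(W+1-z'_w)$ if $b<0$. Then add
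$$\Lambda\sum_v\Big((z_v+z'_v-W-1)^2+(z'_v+z''_v-W-1)^2\Big).$$
Here $\Lambda\le\mathrm{poly}$ is an integer exceeding the absolute value of the rest of the polynomial on all assignments from the lists.

Every product of two different variables now joins two different families and has a nonnegative coefficient. Let $V$ index the at most $3r$ variables of all three families. The polynomial can be written as
$$G(z)=\sum_{\{v,w\}\subseteq V}q_{vw}(z_v+z_w)^2+\sum_{v\in V}G_v(z_v),$$
where $q_{vw}\ge0$, $q_{vw}=0$ within a family, and each $G_v$ has degree at most two. All coefficients are at most $\mathrm{poly}$ in absolute value. The minimum of $G$ over the lists is 0 if the instance is solvable and at least 1 otherwise.

*The objective.* Let $Y$ consist of a root $\rho$, the set $V$, and $r$ anchors for each family. For each $v\in V$, assign to the values $g\in L_v$ distinct anchors $a(v,g)$ of the family of $v$. Let $S$ consist of $\rho$ and all anchors. Put $\Gamma:=8rW^2$ and
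$$\varphi_g(t):=\frac{(gt+\Gamma)^2}{g^2+\Gamma},\qquad\text{so that}\qquad t^2+\Gamma-\varphi_g(t)=\frac{\Gamma}{g^2+\Gamma}\,(t-g)^2 .\tag{2}$$
With $K_1,K_2\le\mathrm{poly}$ to be chosen below, define
$$F_v(f):=h(v)^2+\Gamma+\sum_{g\in L_v}\Big(\varphi_g\big(f(v,a(v,g))\big)-\varphi_g\big(h(v)\big)\Big),$$
$$\tilde G(f):=\sum_{\{v,w\}\subseteq V}q_{vw}f(v,w)^2+\sum_{v\in V}G_v(h(v)),$$
$$F(f):=K_1\sum_{\{x,y\}\subseteq S}f(x,y)^2+K_2\sum_{v\in V}F_v(f)+\tilde G(f).$$

*Solvable instances.* Let $g_v\in L_v$ satisfy $G(g)=0$. Put $h(v):=g_v$, and $h:=0$ on anchors. Group each anchor $a$ with all $v$ for which $a(v,g_v)=a$. Within a group, let $u(x,y):=\max\{\pi(x),\pi(y)\}$, where $\pi(v):=-g_v-\Gamma/g_v$ and $\pi(a):=-\infty$. Between groups, let $u:=0$.

By (F4) and (F2), this defines a tree function $f^*$, and $|f^*|\le\mathrm{poly}$. It vanishes on the pairs of $S$. It satisfies $f^*(v,a(v,g_v))=-\Gamma/g_v$, which is the zero of $\varphi_{g_v}$, and $f^*(v,a)=g_v$ for all other anchors. So $F_v(f^*)=0$ by (2). Between different families, $f^*(v,w)=g_v+g_w$. Hence $F(f^*)=G(g)=0$.

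*Unsolvable instances.* Let $f$ be any tree function, and let $\eta$ be the maximum of $|f|$ on the pairs of $S$.

> *Claim.* For each $v\in V$ there is a $g_v\in L_v$ such that, with $a_v:=a(v,g_v)$,
> $$F_v(f)\ge\Delta_v-6rW\eta-4\eta^2,\qquad\text{where }\Delta_v:=\tfrac14\big(h(v)-g_v\big)^2+\varphi_{g_v}\big(f(v,a_v)\big).$$

Write $t:=h(v)$. For distinct anchors $a,a'$, the four-point condition on $v,\rho,a,a'$ gives $\max\{f(v,a),f(v,a')\}\ge t-2\eta$. So we can choose $g_v$ such that $f(v,a(v,g))\ge t-2\eta$ for all $g\in L_v\setminus\{g_v\}$. We distinguish two cases.

**Case 1: $t\ge-\Gamma/W$.** Here $0\le\varphi_g'(t)\le2W+|t|/r$. By convexity, each summand of $F_v$ with $g\ne g_v$ is at least $-2\eta\varphi_g'(t)$. Together, these summands are at least
$$-2\eta\big(3rW+|t-g_v|\big)\ge-6rW\eta-4\eta^2-\tfrac14(t-g_v)^2 .$$
By (2), the rest of $F_v$ is at least $\frac12(t-g_v)^2+\varphi_{g_v}(f(v,a_v))$.

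**Case 2: $t<-\Gamma/W$.** Here $\varphi_g(t)\le g^2t^2/\Gamma+\Gamma$ and $t^2>8r\Gamma$, so $\sum_g\varphi_g(t)\le t^2/4$. Thus $F_v(f)\ge\frac34t^2+\varphi_{g_v}(f(v,a_v))$. This is at least $\Delta_v$, because $|t|\ge8g_v$. The claim follows.

Given $K_2$, choose $K_1$ polynomially large so that
$$K_1\eta^2-3rK_2(6rW\eta+4\eta^2)\ge K_2\eta^2-\tfrac18\quad\text{for all }\eta\ge0.$$
Let $\lambda:=\max\{\eta,\max_v\sqrt{\Delta_v}\}$. Then $|h(v)-g_v|\le2\lambda$ for all $v$, and the claim gives
$$F(f)\ge K_2\lambda^2-\tfrac18+\tilde G(f).\tag{3}$$

Suppose that $F(f)<\frac34$. Since all $q_{vw}\ge0$, we have $\tilde G(f)\ge-P(1+\lambda^2)$ for some $P\le\mathrm{poly}$ that does not depend on $K_1$ or $K_2$. For $K_2>P$, inequality (3) yields $\lambda^2\le(P+1)/(K_2-P)$. A polynomially large $K_2$ therefore makes $\lambda$ smaller than any prescribed bound $1/\mathrm{poly}$. In particular, we may assume $\lambda\le\frac14$.

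Now $\varphi_{g_v}(f(v,a_v))\le1$, which implies $f(v,a_v)\le-\Gamma/(2g_v)\le-4$. Hence $u(v,a_v)<-3$. If $v$ and $w$ are in different families, then $a_v\ne a_w$ and $|u(a_v,a_w)|\le3\lambda$. By (F3), $u(v,w)=u(a_v,a_w)$, so $|f(v,w)-g_v-g_w|\le7\lambda$.

It follows that $\tilde G(f)\ge G(g)-P'\lambda$, where $P'\le\mathrm{poly}$ again does not depend on $K_1$ or $K_2$. Choose $K_2$ so large that $P'\lambda\le\frac18$. Then (3) gives $F(f)\ge G(g)-\frac14\ge\frac34$, a contradiction.

*Conversion.* Up to a constant, $F$ is a sum of univariate quadratics, one in each value $f(x,y)$. For a pair $\{\rho,v\}$ with $v\in V$, the leading coefficient is at least $\frac78K_2$ plus the quadratic coefficient of $G_v$, which is positive for large $K_2$. For all other pairs it is nonnegative. Add $\varepsilon\|f\|_2^2$, where $\varepsilon\ge1/\mathrm{poly}$ is chosen from the bound on $|f^*|$ so that $\varepsilon\|f^*\|_2^2\le\frac14$. Completing the squares gives $F(f)+\varepsilon\|f\|_2^2=\Phi(f)-\tau$ with the required bounds. □

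**The Main Theorem.** It remains to choose the two targets for each pair.

**Theorem 2.** *Assume ETH, and let $p\ne2$ be $\infty$ or a rational number at least 1.*

*(a) $\ell_p$-Tree Fitting cannot be solved in $2^{o(n\log n)}M^{O(1)}$ time, even if $D$ is a metric.*

*(b) If $1<p<\infty$, it cannot be solved in $2^{o(n\log n/\log\log n)}$ time, even if $D$ is a metric and $M=n^{O(1)}$.*

*Proof.* We reduce List Equations in polynomial time to metric instances with $n=\Theta(r)$ and $M\le\mathrm{poly}$. For $p\in\{1,\infty\}$ we require the given instance to be sparse. Constants may depend on $p$.

**Case 1: $p=1$.** Let $\alpha$ and $\beta$ be the lower and upper endpoints of the intervals from Lemma 6. Then $\operatorname{cost}_1(f)\ge2\|\beta-\alpha\|_1=:k$, with equality exactly when $f$ respects all intervals. Apply Lemma 5.

**Case 2: $p=\infty$.** Let $k$ be the largest length of an interval from Lemma 6. For a pair with interval $[a,b]$, put $\alpha:=b-k$ and $\beta:=a+k$. Then $\operatorname{cost}_\infty(f)\le k$ exactly when $f$ respects all intervals. Apply Lemma 5.

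**Case 3: $1<p<\infty$.** Take $\Phi$ from Lemma 7. Let $B\le\mathrm{poly}$ be an upper bound on $|Y|$, $|\tau|$, and all $w_{xy}$, $1/w_{xy}$, and $|c_{xy}|$. For $R>0$, the function
$$\chi_R(t):=|t+R|^p+|t-R|^p-2R^p$$
is even and convex with $\chi_R(0)=0$. So it is nonnegative and nondecreasing in $|t|$. For $|t|\le R/2$, Taylor's theorem gives
$$\chi_R(t)=p(p-1)R^{p-2}t^2\big(1+O(t^2/R^2)\big).$$

Since $p\ne2$, we can define $R_{xy}:=R_0\,w_{xy}^{1/(p-2)}$. Put $\mu:=p(p-1)R_0^{p-2}$. For a sufficiently large $R_0\le\mathrm{poly}$,
$$\left|\frac{\chi_{R_{xy}}(t)}{\mu}-w_{xy}t^2\right|\le\frac1{10B^2}\qquad\text{whenever }|t|\le2B.\tag{4}$$
Choose $\alpha(x,y):=c_{xy}-R_{xy}$ and $\beta(x,y):=c_{xy}+R_{xy}$. Then
$$\operatorname{cost}_p(f)^p=4\sum_{\{x,y\}}R_{xy}^p+2\mu\Psi(f),\qquad\text{where }\Psi(f):=\frac1\mu\sum_{\{x,y\}}\chi_{R_{xy}}\big(f(x,y)-c_{xy}\big).$$

If the instance is solvable, the tree function with $\Phi(f)\le\tau+\frac14$ satisfies $|f-c|\le2B$ on every pair. So $\Psi(f)\le\tau+0.35$ by (4).

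If it is unsolvable, every tree function has $\Psi(f)\ge\tau+0.65$. This follows from (4) when $|f-c|\le2B$ on every pair. Otherwise, monotonicity shows that a single term of $\Psi$ is already at least $4B-0.1>\tau+1$.

The numbers $R_{xy}$, $\mu$, and $1/\mu$ are at most $\mathrm{poly}$. Hence the resulting bounds on $\operatorname{cost}_p$ in the two cases differ by at least $1/\mathrm{poly}$. Lemma 5 transfers this gap to tree metrics and a real-valued $D$. Multiply $D$ by an integer of magnitude $\mathrm{poly}$ so that the gap exceeds $10n^2$, and replace each entry by an integer within distance 1. For a large enough multiplier, this preserves the triangle inequality. It changes the optimum by at most $n^2$. We obtain an integer $k$ such that the optimum is at most $k$ in the solvable case and at least $k+1$ otherwise. As $p$ is a fixed rational, all numbers can be computed to the required precision in polynomial time.

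To finish, apply these reductions to Lemma 4(a). This gives $n=O(N/\log N)$ and $M=2^{O(N^{3/4})}$, so an algorithm as in (a) would solve 3-SAT in $2^{o(N)}$ time. For (b), apply Case 3 to Lemma 4(b) with $r=\Theta(N\log\log N/\log N)$. This gives $M=n^{O(1)}$ and $n\log n/\log\log n=O(N)$, with the same consequence. □

Part (a) is tight. Exhaustive search solves one convex program for each of the $2^{O(n\log n)}$ topologies, and for $p\in\{1,\infty\}$ these are linear programs. For other $p$ it determines the optimum to any fixed additive precision, and the gap in Case 3 shows that this weaker task is already hard.

Adding a large constant to all targets $c_{xy}$ in Lemma 7 turns the witness $f^*$ into a tree metric, by (F1). Hence both lower bounds also hold for least squares with weights given in the input. Combining Theorems 1 and 2 with Proposition 1 gives the classification.

**Corollary 1.** *Assume ETH. Up to factors polynomial in $M$, the complexity of $\ell_p$-Tree Fitting is $2^{\Theta(n)}$ for $p=2$ and $2^{\Theta(n\log n)}$ for every other $p$. For $p\notin\{1,2,\infty\}$, this refers to computing the optimum within additive error $1/3$.*

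## 4. Conclusion

Under least squares, a subtree interacts with the rest of the tree only through its element set and two numbers, which makes dynamic programming over subsets possible. Under every other $\ell_p$ norm, the individual leaf depths can encode $\Theta(n\log n)$ bits, and ETH rules out any comparable algorithm.

Several questions remain. For $p\in\{1,\infty\}$, our hard instances use distances with $n^{3/4+o(1)}$ bits, and we do not know the complexity when the distances are bounded by a fixed polynomial. Our lower bound for weighted least squares uses arbitrary weights, so it does not settle the particular weights $1/D(x,y)^2$ of Fitch and Margoliash. Finally, the algorithms of Section 2 use exponential space and have not been implemented. It would be useful to compare the algorithm for metric inputs with branch-and-bound methods, and to learn whether its base can be lowered from 3 to 2.

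## References

[1] Agarwala, R.; Bafna, V.; Farach, M.; Paterson, M.; and Thorup, M. 1999. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.* 28(3):1073–1085.

[2] Ailon, N., and Charikar, M. 2005. Fitting tree metrics: Hierarchical clustering and phylogeny. In *Proc. 46th FOCS*, 73–82.

[3] Bandyapadhyay, S.; Lochet, W.; Lokshtanov, D.; Saurabh, S.; Sonar, C.; Surianarayanan, V.; and Xue, J. 2026. How to fix a broken metric: A linear kernel, tight bounds, and tree metrics. arXiv:2610.07690.

[4] Bryant, D. 1997. *Building Trees, Hunting for Trees, and Comparing Trees*. Ph.D. thesis, University of Canterbury.

[5] Bryant, D., and Waddell, P. 1998. Rapid evaluation of least-squares and minimum-evolution criteria on phylogenetic trees. *Mol. Biol. Evol.* 15(10):1346–1359.

[6] Buneman, P. 1974. A note on the metric properties of trees. *J. Combin. Theory Ser. B* 17:48–50.

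[7] Cao, Y., and Chen, J. 2013. On parameterized and kernelization algorithms for the hierarchical clustering problem. In *Proc. 10th TAMC*.

[8] Cavalli-Sforza, L. L., and Edwards, A. W. F. 1967. Phylogenetic analysis: Models and estimation procedures. *Evolution* 21:550–570.

[9] Cohen-Addad, V.; Das, D.; Kipouridis, E.; Parotsidis, N.; and Thorup, M. 2021. Fitting distances by tree metrics minimizing the total error within a constant factor. In *Proc. 62nd FOCS*. arXiv:2110.02807.

[10] Day, W. H. E. 1987. Computational complexity of inferring phylogenies from dissimilarity matrices. *Bull. Math. Biol.* 49(4):461–467.

[11] Farach, M.; Kannan, S.; and Warnow, T. 1995. A robust model for finding optimal evolutionary trees. *Algorithmica* 13:155–179.

[12] Fitch, W. M., and Margoliash, E. 1967. Construction of phylogenetic trees. *Science* 155:279–284.

[13] Fomin, F. V.; Golovach, P. A.; and More, Y. H. 2026. Ultrametric violation distance: Polynomial kernel and FPT algorithm. In *Proc. 21st IPEC*, 29:1–29:16.

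[14] Guo, J.; Hartung, S.; Komusiewicz, C.; Niedermeier, R.; and Uhlmann, J. 2010. Exact algorithms and experiments for hierarchical tree clustering. In *Proc. 24th AAAI*.

[15] Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4):512–530.

[16] Komusiewicz, C., and Uhlmann, J. 2012. Cluster editing with locally bounded modifications. *Discrete Appl. Math.* 160(15):2259–2270.

[17] Rzhetsky, A., and Nei, M. 1993. Theoretical foundation of the minimum-evolution method of phylogenetic inference. *Mol. Biol. Evol.* 10(5):1073–1095.

[18] Socała, A. 2015. Tight lower bound for the channel assignment problem. In *Proc. 26th SODA*. arXiv:1407.7162.
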